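# Optimal Thresholds for Unique Clustering by Left-Stochastic Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Left-stochastic decomposition (LSD) writes an $n\times n$ similarity matrix as the Gram matrix of probability vectors over $k$ clusters, and assigns each sample to its most probable cluster. We study when this clustering is unique even though the factorization is not. We show that the uniqueness condition of Arora, Gupta, Kapila and Fazel fails for three clusters, and we replace it by two optimal results. In the worst case, all factorizations agree on the samples whose largest probability exceeds an explicit constant $\tau_k<1/\sqrt2$, which cannot be lowered for any $k\ge3$. For symmetric Dirichlet probabilities with parameter $\alpha<2$, the number of samples on which factorizations can disagree is governed by $n\sqrt k\,(k/n)^{1/\alpha}$, with upper and lower bounds that match up to constants. For $\alpha<1$, this places the threshold for uniqueness at $n=k^{(2+\alpha)/(2-2\alpha)}$. We also bound the number of labels that noise can change.

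**Keywords:** clustering, non-negative matrix factorization, uniqueness, rotation, Dirichlet distribution, Haar measure

## 1. Introduction

A clustering read from a matrix factorization is informative only if it does not depend on which factorization was found. For similarity-based clustering, Arora et al. (2013) proposed the model
$$K=P^TP,\qquad P\in\mathbb R^{k\times n},\quad P\ge0,\quad P^T\mathbf 1_k=\mathbf 1_n, \tag{1}$$
whose $j$th column $p_j$ lists the cluster probabilities of sample $j$. They showed that the solutions of (1) differ by orthogonal transformations. They also noticed that different solutions can give the same clustering, and their Theorem 4 states a condition for this in terms of Haar measure.

Later work has concentrated on uniqueness of the factor itself. Mao et al. (2017) assume that each cluster has a sample belonging to it with probability one. Huang et al. (2014) use the weaker *sufficiently scattered condition*, which includes the requirement
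$$\{r:\ P^Tr\ge0,\ \mathbf 1_k^Tr=\|r\|_2=1\}=\{e_1,\dots,e_k\}. \tag{2}$$
Krone and Kubjas (2021) give conditions based on rigidity theory. For $k\ge3$, any condition that makes the factor unique requires zeros in $P$, because a strictly positive factor can always be rotated slightly. Such conditions therefore exclude the standard Dirichlet model for cluster probabilities.

In this paper we give optimal conditions for a unique clustering that require no zeros. Section 1.1 fixes the definitions, and Section 1.2 explains why the Haar measure condition has to be replaced. Section 2.1 gives the best possible worst-case threshold on the cluster probabilities. Section 2.2 gives a margin condition that extends (2). Section 2.3 contains the main result, which locates the uniqueness threshold for Dirichlet data. Section 2.4 treats noise, and Section 2.5 discusses related results. We end with open questions.

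### 1.1 Left-Stochastic Factors and Their Clusterings

As in the theory of Arora et al. (2013), the scale of $K$ is taken to be one. We write $\|\cdot\|$ for the Euclidean norm, $\Delta^k$ for the probability simplex, and $u=\mathbf 1_k/k$. Let
$$H=\{R\in O(k):R\mathbf 1_k=\mathbf 1_k\},\qquad \mathcal S=\{r\in\mathbb R^k:\ \mathbf 1_k^Tr=\|r\|=1\}.$$
Every row and every column of a matrix in $H$ lies in $\mathcal S$. The group $H$ has dimension $D=(k-1)(k-2)/2$, and $\mu$ denotes its Haar probability measure.

**LSD factor:** An LSD factor of $K$ is a solution of (1). The vectors $p_j-u$ lie in $\mathbf 1_k^\perp$ and have Gram matrix $K-\mathbf 1_n\mathbf 1_n^T/k$. Hence, if $P$ is one factor, the factors are exactly the matrices $RP$ with $R$ in
$$G(P)=\{R\in H:\ RP\ge0\}$$
(see Arora et al., 2013, Theorem 3).

**LSD clustering:** Take any factor and label each sample by the position of a largest entry of its column. The resulting partition is an LSD clustering of $K$.

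**Confidence and margin:** The confidence of a sample is the largest entry of its column. The margin $\gamma(p)$ of a vector is its largest entry minus its second largest.

**Ambiguity number:** $N(K)$ is the smallest number of samples that must be set aside so that all LSD clusterings of $K$ induce the same partition on the rest. The LSD clustering is unique exactly when $N(K)=0$.

### 1.2 The Haar Measure Condition

Consider the rotations in $G(P)$. Let $v_{\rm conn}$ be the largest measure of a path component of this set, and let $v_{\rm LSD}$ be the smallest measure of a class of rotations giving the same clustering. Theorem 4 of Arora et al. (2013) asserts that $v_{\rm conn}<v_{\rm LSD}$ implies uniqueness. The classes can be formed with or without regard to labels, and neither reading gives a usable condition.

**Proposition 1 (Failure of the Haar Measure Condition)** *Let $k=3$. If the classes are formed from labeled clusterings, then $v_{\rm conn}<v_{\rm LSD}$ never holds. If they are formed from partitions, then there is a factor of rank three with $v_{\rm conn}<v_{\rm LSD}$ whose LSD clustering is not unique.*

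## 2. Theory

This section states the new conditions and the sense in which they are optimal. Proofs are given in the appendices.

### 2.1 Worst-Case Uniqueness of an LSD Clustering

The first condition examines one column at a time. Define
$$\tau_k=\frac1k\left(1+\sqrt{\frac{(k-1)(k-2)}2}\right).$$
Thus $\tau_2=1/2$, $\tau_3=2/3$, and $\tau_k$ tends to $1/\sqrt2$ from below.

**Theorem 2 (Optimal Confidence Threshold)** (a) *Let $P$ be an LSD factor of $K$. All LSD clusterings of $K$ induce the same partition on the samples whose confidence under $P$ exceeds $\tau_k$. In particular, if every confidence exceeds $\tau_k$, the LSD clustering is unique.*

(b) *For every $k\ge3$ and $\tau<\tau_k$, there is a factor of rank $k$ in which every confidence exceeds $\tau$ and whose LSD clustering is not unique.*

Nothing is assumed about the competing factors. Given one factor, the condition can be checked in $O(nk)$ time.

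### 2.2 A Margin Condition

Samples of low confidence can still have a determined label if the other samples leave little room to rotate. For $r\in\mathcal S$ let $d(r)=\min_i\|r-e_i\|$, and put
$$\rho(P)=\max\{d(r):\ r\in\mathcal S,\ P^Tr\ge0\}.$$
Condition (2) says that $\rho(P)=0$.

**Proposition 3 (Margin Condition)** *Let $P$ be an LSD factor of $K$. All LSD clusterings of $K$ induce the same partition on the samples with $\gamma(p_j)>2\rho(P)\|p_j\|$.*

This observation is elementary. It ignores the orthogonality between the rows of a rotation, and it allows each row to move in the worst direction for each sample. The next theorem shows that, for Dirichlet data with $\alpha<2$, these simplifications cost only a constant factor.

### 2.3 The Uniqueness Threshold for Dirichlet Probabilities

For a sequence of random variables $N$ and positive numbers $M$, we write $N\asymp_{\rm p}M$ if for each $\delta>0$ there is a constant $C_\delta$ such that eventually $\Pr(M/C_\delta\le N\le C_\delta M)\ge1-\delta$.

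**Theorem 4 (Threshold for a Unique LSD Clustering)** *Fix $\alpha>0$, and let $n\ge k\ge3$. Let the columns of $P$ be independent $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ vectors, let $K=P^TP$, and put*
$$m=n\sqrt k\left(\frac kn\right)^{1/\alpha}.$$

(a) *There is a constant $C$, depending only on $\alpha$, such that $\mathbb E\,N(K)\le Cm$. In particular, the LSD clustering is unique with probability at least $1-Cm$.*

(b) *Along any sequence of pairs $(k,n)$ with $n/k\to\infty$ and $m\to\infty$, the probability that the LSD clustering is unique tends to zero. If in addition $\alpha<2$, then*
$$N(K)\asymp_{\rm p}\min\{m,n\}.$$

The factorization in this model is almost surely not unique. For $n/k\to\infty$, the clustering has three regimes.

- If $\alpha<1$, put $n_*=k^{(2+\alpha)/(2-2\alpha)}$. The probability of uniqueness tends to one when $n/n_*\to\infty$, and to zero when $n/n_*\to0$. For example, $n_*=k^{5/2}$ when $\alpha=1/2$.
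- If $\alpha=1$, the columns are uniform on the simplex. For $k\to\infty$ and $n\ge k^{3/2}$, the ambiguity number has order $k^{3/2}$, however large $n$ is.
- If $\alpha>1$, the probability of uniqueness tends to zero, even for fixed $k$.

The expression for $m$ has three factors. The last, $(k/n)^{1/\alpha}$, is the distance that a row of the rotation can move. The factor $\sqrt k$ is gained by aiming that movement at one particular sample, and $n$ counts the samples. The hard part is the lower bound, which requires an exact orthogonal matrix that is aimed in this way and satisfies all $nk$ sign constraints. Here Haar measure does play a role. We prove that $\mu(G(P))^{1/D}$ has order $(k/n)^{1/\alpha}$ for $\alpha<2$, and then that a set of this measure must be wide in most of its rows.

### 2.4 Error Bounds on LSD Clusterings

Theorem 5 of Arora et al. (2013) bounds the effect of noise on the factor up to an orthogonal matrix, and Tu et al. (2016) give a sharper inequality of that kind. An orthogonal matrix can change the labels, so these bounds alone do not control the clustering. Combining the inequality of Tu et al. with the argument behind Theorem 2 does.

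**Theorem 5 (Misclustering Bound)** *Let $P$ be an LSD factor of $K$ of rank $k$, and let $\lambda_k$ be the $k$th largest eigenvalue of $K$. Let $\|W\|_F\le\varepsilon$, and let $\hat P$ minimize $\|K+W-\hat P^T\hat P\|_F$ over left-stochastic $k\times n$ matrices. Then the clusters of $\hat P$ can be relabeled so that, for every $y>0$, at most*
$$\frac{5\varepsilon^2}{\lambda_k\,y^2}$$
*of the samples with confidence above $\tau_k+y$ under $P$ have different labels under $P$ and $\hat P$.*

By Theorem 2(b), $\tau_k$ cannot be lowered here for $k\ge3$, even when $\varepsilon=0$.

### 2.5 Related Results

Chen et al. (2021) use an approximate scattering condition to bound the error of estimated topics, and $\rho(P)$ is a quantity of the same kind. Barbarino et al. (2025) prove robustness of minimum-volume factorization under a strengthened scattering condition. Najafi et al. (2021) bound the number of uniform samples needed to learn a simplex. Gillis and Rajkó (2023) give conditions under which some columns of a factor are unique. These results concern the factors, whereas ours concern the partition. A dominant topic in each document, which resembles our confidence assumption, is used for topic recovery by Bansal et al. (2014). Nie et al. (2022) study the relation between LSD and soft $k$-means.

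The proof of Theorem 4 borrows several ideas. Rescaling points of a simplex to obtain independent coordinates was used in this setting by Anderson et al. (2013). Inequality (4) below is a quantitative form, uniform in $k$, of Plumbley's (2002) observation that non-trivial rotations of independent sources with mass near zero produce negative values. The change of measure in Lemma 8 follows a standard information-theoretic argument (see Yang and Barron, 1999), and the covering of $H$ there follows Szarek (1998). Lemma 9 passes from volume to mean width, in the spirit of Urysohn's inequality.

## 3. Conclusions, Further Discussion, and Open Questions

A unique clustering requires much less than a unique factorization. We found the exact confidence above which a label is the same in every factorization. For Dirichlet data we found the sample size at which the whole clustering becomes unique, without logarithmic losses.

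Several cases remain open. Theorem 4 does not give the limiting probability of uniqueness when $m$ tends to a positive constant, and its lower bound does not cover bounded $n/k$. For $\alpha\ge2$ it proves non-uniqueness, but does not determine the order of $N(K)$ as $k$ grows.

In the example proving Theorem 2(b), one of the two factors puts all samples in a single cluster. Adding samples near $u$ fills the other clusters, so the first assertion of Theorem 2(a) remains optimal when no cluster is empty. We do not know the best constant if all samples are required to be confident and all $k$ clusters to be non-empty. Finally, our results describe the solutions of the LSD problem and do not address the cost of computing one.

## Appendix A. Proof of Proposition 1

**Proof** Use polar coordinates about $u$ in the plane of $\Delta^3$, with inradius one and vertices at angles $0^\circ,120^\circ,240^\circ$.

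For a column other than $u$, the rotation angles that keep it in the triangle and give it a prescribed label form an arc of length at most $120^\circ$. A non-empty intersection of such arcs is an arc, and columns equal to $u$ impose no restriction. So each labeled class is connected, which gives $v_{\rm LSD}\le v_{\rm conn}$.

For the second claim, take three columns at radius $1/\cos15^\circ$ and angles $-30^\circ,30^\circ,150^\circ$. They are not collinear, so $P$ has rank three. A point at this radius lies in the triangle exactly when its angle is within $45^\circ$ of a vertex. The feasible rotation angles are therefore $[-15^\circ,15^\circ]\cup[45^\circ,75^\circ]$ modulo $120^\circ$, which is six arcs of measure $1/12$. Three of them give the partition $\{1,2\},\{3\}$, and the other three give $\{1\},\{2\},\{3\}$. The clustering is not unique, although $v_{\rm conn}=1/12<1/4=v_{\rm LSD}$. ■

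## Appendix B. Proof of Theorem 2

**Proof** (a) Put $q^*=(e_1+e_2)/2$. For $w\in\mathcal S$,
$$\frac{w_1+w_2}2=\frac1k+(w-u)^T(q^*-u)\le\frac1k+\sqrt{\Big(1-\frac1k\Big)\Big(\frac12-\frac1k\Big)}=\tau_k .$$
The same holds for every pair of entries, so the mean of any two or more entries of $w$ is at most $\tau_k$. In particular, each row and each column of $R\in H$ has at most one entry above $\tau_k$. Choose a permutation $\pi$ such that $R_{ia}>\tau_k$ implies $i=\pi(a)$. We claim that for $p,q\in\Delta^k$,
$$p_a>\tau_k+\|q-Rp\|\quad\text{and}\quad q_i=\max_lq_l\qquad\Longrightarrow\qquad i=\pi(a). \tag{3}$$

Let $w=Re_a$. Then $w^Tq\ge p_a-\|q-Rp\|>\tau_k$. The vector $q$ is a convex combination of the uniform distributions on its non-empty upper level sets, all of which contain $i$. So the mean of $w$ over one of these sets exceeds $\tau_k$. That set must be $\{i\}$. Thus $R_{ia}>\tau_k$, which proves (3). Part (a) follows by taking $R\in G(P)$, $p=p_j$ and $q=Rp_j$.

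(b) Let $p^*=u+\|q^*-u\|\,(e_1-u)/\|e_1-u\|$. Its first entry is $\tau_k$, and its other entries equal $(1-\tau_k)/(k-1)>0$. Since $\|p^*-u\|=\|q^*-u\|$, some $R\in H$ maps $p^*$ to $q^*$.

Let $Q$ have $k$ linearly independent columns in $\Delta^k$ close to $q^*$, some with their unique largest entry in position 1 and the others in position 2. If they are close enough, $P=R^TQ$ is left-stochastic, and each of its columns has label 1 and confidence above $\tau$. Then $P^TP=Q^TQ$, but the two partitions differ. ■

## Appendix C. Proof of Proposition 3

**Proof** If $\rho(P)\ge1/\sqrt2$, no sample meets the condition, because $\gamma(p)\le\|p\|$. Otherwise let $R\in G(P)$. Each row of $R$ is within $\rho(P)$ of a standard basis vector. Two rows are at distance $\sqrt2$, so these basis vectors are distinct. After permuting the rows, each entry of $Rp_j$ is within $\rho(P)\|p_j\|$ of the corresponding entry of $p_j$. A margin above twice this amount preserves the label. ■

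## Appendix D. Proof of Theorem 4

Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change from line to line. Put $\sigma=(k/n)^{1/\alpha}$ and $x_-=\max\{-x,0\}$.

We obtain $P$ by normalizing the columns $x_j$ of a $k\times n$ matrix $X$ whose entries are independent with density $f(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$ on $x>0$. Positive scaling of columns changes neither $G$, $\rho$, the labels, nor the condition in Proposition 3. We may therefore work with $X$. A generic column is denoted by $g$.

The distribution function $F$ of $f$ satisfies $F(x)\le Cx^\alpha$ for $x\ge0$, and $F(x)\ge cx^\alpha$ for $0\le x\le1$. We use two further facts.

**(F1)** The hazard rate $f/(1-F)$ is at most $1+1/x$ for $x>0$, and at least $c$ for $x\ge1$. Indeed, its reciprocal is $\int_0^\infty(1+y/x)^{\alpha-1}e^{-y}\,dy$. The factor $(1+y/x)^{\alpha-1}$ is at least $e^{-y/x}$, and for $x\ge1$ it is at most $(1+y)^\alpha$.

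**(F2)** Let $r\in\mathcal S$ and $\|r-e_i\|\le\theta\le1$. Then $r_i\ge1-\theta^2/2$, and $r^Tg=r_i(g_i+\xi)$, where $\xi=\sum_{l\ne i}r_lg_l/r_i$ is independent of $g_i$. We have $0\le\mathbb E\xi=\alpha(1-r_i)/r_i\le\alpha\theta^2$. The Marcinkiewicz–Zygmund inequality then gives $\mathbb E|\xi|^q\le C_q\theta^q$ for each fixed $q>0$. Consequently
$$\Pr(r^Tg<0)\le\mathbb EF(|\xi|)\le C\theta^\alpha,\qquad \mathbb E(r^Tg)_-\le\mathbb E\big[|\xi|F(|\xi|)\big]\le C\theta^{1+\alpha}.$$

### D.1 The Upper Bound

**Lemma 6** *For $y\ge0$, $\Pr(\gamma(g)\le y\|g\|)\le Cy\sqrt k$.*

**Proof** We may assume $y\le1/2$. Condition on the position of the largest entry and on the vector $g'$ of the other entries, and let $M$ be the maximum of $g'$. The largest entry then has the law $f$ conditioned to exceed $M$. Since $\|g\|\le2\|g'\|+\gamma(g)$, the event implies $\gamma(g)\le4y\|g'\|$. By (F1), its conditional probability is at most
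$$4y\|g'\|(1+1/M)\le4y\big(\|g'\|+\sqrt k\big).$$
Finally, $\mathbb E\|g'\|\le\mathbb E\|g\|\le C\sqrt k$. ■

**Lemma 7** *For all $k\ge3$ and $n\ge1$, $\mathbb E\rho(X)\le C\sigma$.*

**Proof** We first show that there is $c_0\in(0,1]$, depending only on $\alpha$, such that every $r\in\mathcal S$ with largest entry $r_i<1$ satisfies
$$\Pr\Big(\sum_{l\ne i}r_lg_l\le-c_0\,d(r)\Big)\ge c_0. \tag{4}$$

For $l\ne i$, put $v_l=r_l/\sqrt{1-r_i^2}$, so that $v$ is a unit vector. Let $V=\sum_{l\neq i}v_lg_l$. Since $d(r)^2=2(1-r_i)\le2(1-r_i^2)$, it suffices to prove $\Pr(V\le-c)\ge c$.

The sum $\beta=\sum_lv_l=\sqrt{(1-r_i)/(1+r_i)}$ lies in $(0,1]$, and $\beta\max_lv_l\le r_i/(1+r_i)\le1/2$. Hence $M=\max\{1/2,\max_lv_l\}$ lies in $[1/2,1]$ and satisfies $\beta M\le1/2$. Fix $\lambda>0$ with
$$\alpha\big(\lambda/4-\log(1+\lambda)\big)\ge\log4.$$

Suppose first that $v_l\le-1/(4\lambda)$ for some $l$. The variable $V-v_lg_l$ has mean at most $2\alpha$ and variance at most $\alpha$, so it is at most $2\alpha+2\sqrt\alpha$ with probability at least $3/4$. Independently, $g_l\ge4\lambda(2\alpha+2\sqrt\alpha+1)$ with probability at least $c$. Together these events give $V\le-1$.

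Otherwise, let $Y=e^{-\lambda V}$, and let
$$\psi(x)=x-\log(1+x)=x^2\int_0^1\frac{t\,dt}{1+tx}.$$
The ratio $\psi(x)/x^2$ is decreasing, and it is at most one for $x\ge-1/2$. Since $\mathbb EY=\prod_l(1+\lambda v_l)^{-\alpha}$,
$$\log\mathbb EY=\alpha\Big(\sum_l\psi(\lambda v_l)-\lambda\beta\Big)\ge\alpha\Big(\frac{\psi(\lambda M)}{M^2}-\frac\lambda{2M}\Big)=\alpha\,\frac{\lambda M/2-\log(1+\lambda M)}{M^2}\ge\log4.$$
Similarly, $\log\mathbb EY^2\le\alpha\sum_l\psi(2\lambda v_l)\le4\alpha\lambda^2$. The Paley–Zygmund inequality gives $\Pr(Y\ge2)\ge(\mathbb EY)^2/(4\mathbb EY^2)\ge c$. This proves (4).

Now fix $0<y\le2$ with $ny^\alpha\ge C_1k$, where $C_1$ is a large constant. Let $J_i=\{j:X_{ij}\le c_0y/2\}$. By Chernoff's bound, $|J_i|\ge cny^\alpha$ except with probability $e^{-cny^\alpha}$. Given $J_i$, the entries of these columns outside row $i$ are still independent with density $f$.

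We use the $\epsilon$-net theorem for halfspaces (Blumer et al., 1989): if $L\ge Ck$, then $L$ independent, identically distributed points of $\mathbb R^{k-1}$ meet every halfspace of probability at least $c_0$, except with probability $e^{-cL}$. Suppose this holds for the columns in $J_i$ with row $i$ deleted. By (4), for every $r\in\mathcal S$ with largest entry $r_i$ and $d(r)\ge y$, some $j\in J_i$ satisfies
$$r^Tx_j\le c_0y/2-c_0y<0.$$
A union bound over $i$ gives $\Pr(\rho(X)\ge y)\le2ke^{-cny^\alpha}\le e^{-cny^\alpha/2}$ when $C_1$ is large. Since $\rho\le2$, integrating over $y$ proves the lemma. ■

**Proof of Theorem 4(a)** Let $X^{(j)}$ be $X$ with column $j$ deleted. Then $\rho(X)\le\rho(X^{(j)})$, and $\rho(X^{(j)})$ is independent of $x_j$. Proposition 3 and Lemmas 6 and 7 give
$$\mathbb EN(K)\le\sum_{j=1}^n\Pr\big(\gamma(x_j)\le2\rho(X^{(j)})\|x_j\|\big)\le Cn\sqrt k\,\sigma=Cm.$$
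Markov's inequality gives the second assertion. ■

### D.2 The Measure of the Feasible Set

**Lemma 8** *If $\alpha<2$ and $n\ge k\ge3$, then $\mathbb E\log\mu(G(X))\ge D\log(c\sigma)$.*

**Proof** Let $U=\{R\in H:\|R-I\|_{\rm op}\le\sigma\}$. The skew-symmetric matrices that annihilate $\mathbf 1_k$ form a space of dimension $D$. Its operator-norm ball of radius $\pi$ can be covered by $(1+2\pi/\sigma)^D$ balls of radius $\sigma$. The exponential map is 1-Lipschitz on this space and maps that ball onto the identity component of $H$, which has measure $1/2$. Hence $\mu(U)\ge(c\sigma)^D$.

Let $h$ be a positive probability density on $\mathbb R$. For a real $k\times n$ matrix $Y$, let $f(Y)$ and $h(Y)$ denote products over the entries, and put $v(Y)=\mu(G(Y))$. The function $v$ is invariant under $H$, and it is positive when all entries of $Y$ are positive. Let $R$ be uniform on $U$ and independent of $X$. Changing variables to $Y=RX$ gives
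$$\mathbb E\,\frac{h(RX)}{f(X)\,v(X)}=\frac1{\mu(U)}\int_{\{v>0\}}h(Y)\,\frac{\mu\{R\in U:R^TY>0\}}{v(Y)}\,dY\le\frac1{\mu(U)}.$$
By Jensen's inequality,
$$\mathbb E\log v(X)\ge\log\mu(U)-\mathbb E\log\frac{f(X)}{h(RX)}. \tag{5}$$
We will choose $h$ so that each of the $nk$ entries contributes at most $C\sigma^\alpha$ to the last expectation. This suffices, because $nk\sigma^\alpha=k^2\le9D$.

Put $\ell(x)=\log\max\{x,\sigma\}$ and
$$h(x)=\frac1{Z\,\Gamma(\alpha)}\exp\big((\alpha-1)\ell(x)-x-2x_-/\sigma\big),$$
where $Z$ is the normalizing constant. The function $Zh$ equals $f$ on $[\sigma,\infty)$. Since $\sigma\le1$, its integral over $(-\infty,\sigma]$ is at most $2\sigma^\alpha/\Gamma(\alpha)$. Thus $\log Z\le C\sigma^\alpha$.

Let $r$ be row $i$ of a matrix in $U$, and write $y=r^Tg=r_i(g_i+\xi)$ as in (F2). Since $\mathbb Ey=\mathbb Eg_i$,
$$\mathbb E\log\frac{f(g_i)}{h(y)}=\log Z+\frac2\sigma\mathbb Ey_-+(\alpha-1)\,\mathbb E[\log g_i-\ell(y)].$$
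The second term is at most $C\sigma^\alpha$ by (F2). For the third, note that
$$\mathbb E|\log g_i-\ell(g_i)|=\int_0^\sigma\frac{F(x)}x\,dx\le C\sigma^\alpha,\qquad |\ell(y)-\ell(g_i+\xi)|\le-\log r_i\le\sigma^2\le\sigma^\alpha.$$

It remains to bound $|\mathbb E[\ell(g_i+\xi)-\ell(g_i)]|$. The function $\ell$ is $1/\sigma$-Lipschitz, and $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. Therefore
$$\Big|\ell(g_i+\xi)-\ell(g_i)-\frac\xi{g_i}1_{\{g_i>\sigma\}}\Big|\le\frac{2|\xi|}\sigma1_{\{g_i\le2|\xi|+2\sigma\}}+\frac{\xi^2}{g_i^2}1_{\{g_i>\sigma\}}.$$
The first term on the right has mean at most $C\sigma^{-1}\mathbb E[|\xi|(|\xi|+\sigma)^\alpha]\le C\sigma^\alpha$. Because $\alpha<2$, both $\mathbb E[g_i^{-2}1_{\{g_i>\sigma\}}]$ and $\mathbb E[g_i^{-1}1_{\{g_i>\sigma\}}]$ are at most $C\sigma^{\alpha-2}$. Also, $\xi$ is independent of $g_i$, and $|\mathbb E\xi|+\mathbb E\xi^2\le C\sigma^2$. So the terms containing $\xi/g_i$ and $\xi^2/g_i^2$ have means of absolute value at most $C\sigma^\alpha$. The lemma now follows from (5). ■

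### D.3 From Measure to Width

Let $\nu$ be the law $f$ conditioned on $[1,2]$, and let $\bar g$ be its mean. Let $z$ have independent entries, each distributed as $\bar g$ minus a variable with law $\nu$. These entries are centered, have density at most $C$, and range over an interval of length one. Define
$$G_0(X)=\{R\in G(X):\ \|R^Te_i-e_i\|\le\rho(X)\text{ for all }i\},\qquad w_i(X)=\mathbb E_z\max_{R\in G_0(X)}\sum_{l\ne i}R_{il}z_l.$$

**Lemma 9** *If $\alpha<2$, $n\ge k\ge3$ and $0<\eta<1$, then for each $i$,*
$$\Pr\Big(\rho(X)<1/\sqrt2\ \text{ and }\ w_i(X)\le\eta\sigma\sqrt{k-1}\Big)\le\frac C{\log(1/\eta)}.$$

**Proof** Call the index $i$ *thin* if this event occurs, and let $B$ be the number of thin indices. We prove that for every $X$,
$$\mu(G(X))^{1/D}\le C\,(\rho(X)+\sigma)\,\eta^{B/k}. \tag{6}$$
If $\rho(X)\ge1/\sqrt2$, then $B=0$ and (6) is trivial. So assume $\rho=\rho(X)<1/\sqrt2$.

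*Covering a thin row.* Let $i$ be thin, and put $q=k-1$ and $y=\eta\sigma$. Let $A=\{(R_{il})_{l\ne i}:R\in G_0(X)\}\subset\mathbb R^q$, and let $\mathbb B$ be the unit ball of $\mathbb R^q$. Let $L$ be the translate of $\operatorname{conv}(A)+y\mathbb B$ whose centroid is the origin. Since $z$ is centered,
$$\mathbb E\max_{x\in L}x^Tz=w_i(X)+y\,\mathbb E\|z\|\le2y\sqrt q.$$
By Markov's inequality, $z$ lies in $4y\sqrt q\,L^\circ$ with probability at least $1/2$, where $L^\circ$ is the polar body. The density of $z$ is at most $C^q$, so $\operatorname{vol}(L^\circ)\ge(c/(y\sqrt q))^q$.

The Blaschke–Santaló inequality states that $\operatorname{vol}(L)\operatorname{vol}(L^\circ)\le\operatorname{vol}(\mathbb B)^2$ for a convex body with centroid at the origin (see Schneider, 2014). Since $\operatorname{vol}(\mathbb B)\le(C/\sqrt q)^q$, we obtain $\operatorname{vol}(L)\le C^q\operatorname{vol}(y\mathbb B)$. A maximal $2y$-separated subset of $A$ therefore has at most $C^k$ points.

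For a point $x\in A$, the omitted diagonal entry is $\sqrt{1-\|x\|^2}$, which is 1-Lipschitz on $\|x\|\le1/\sqrt2$. Hence the $i$th rows of the matrices in $G_0(X)$ are covered by $C^k$ balls of radius $3\eta\sigma$.

*Bounding the measure.* Reveal the rows of a Haar-distributed $R\in H$ one at a time, starting with the thin indices. For $t\le k-2$, the $t$th row revealed is conditionally uniform on a sphere of dimension $k-1-t$ and radius $\sqrt{1-1/(k-t+1)}\ge1/\sqrt2$. Put $d_t=\max\{k-1-t,0\}$. For every $t\le k$, the conditional probability that this row falls in a given ball of radius $x$ is thus at most $(Cx)^{d_t}$.

The sequence $d_1,\dots,d_k$ is non-increasing with sum $D$, so $d_1+\dots+d_B\ge BD/k$. We use the covers above for the thin rows, and one ball of radius $\rho$ for each other row. This gives
$$\mu(G_0(X))\le C^{k^2}\big(C(\rho+\sigma)\big)^D\eta^{BD/k}.$$
As in Appendix C, every matrix in $G(X)$ is a row permutation of one in $G_0(X)$. Hence $\mu(G(X))\le k!\,\mu(G_0(X))$. Since $k!\,C^{k^2}\le C^D$ after enlarging $C$, inequality (6) follows.

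Take logarithms and expectations in (6), and apply Lemmas 7 and 8 and Jensen's inequality:
$$\frac{\mathbb EB}k\log\frac1\eta\le\log\big(C(\mathbb E\rho(X)+\sigma)\big)-\log(c\sigma)\le C.$$
By symmetry, each index is thin with probability $\mathbb EB/k$. ■

### D.4 Moving One Sample

By Lemma 6, we can fix $\kappa\in(0,1/7]$, depending only on $\alpha$, such that
$$\Pr\big(\gamma(g)>2\kappa\|g\|/\sqrt k\big)\ge3/4.$$
Call a sample *firm* if its column satisfies $\gamma(x_j)>2\kappa\|x_j\|/\sqrt k$. Call $R\in H$ *small* if its $i$th row is within $\kappa/\sqrt k$ of $e_i$ for every $i$. A firm sample keeps its label under every small $R$. Call sample $j$ *movable* if, for some small $R\in G(X)$, its label under $X$ is not the position of a largest entry of $Rx_j$.

Let $g=x_1$. Let $a$ and $b$ be the positions of its largest and second largest entries, and let $T=\{l:1\le g_l\le2\}$. Fix $c_1$ with $0<c_1<\min\{1/3,F(2)-F(1)\}$. For $0<s\le1$, let $E_s$ be the event
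$$3\le g_b\le4\sqrt k,\qquad |T|\ge c_1k,\qquad g_a-g_b\le s.$$
The first two requirements depend only on the entries other than the largest. Their joint probability is positive for each $k\ge3$ and tends to one as $k\to\infty$, so it is at least $c$. Conditioning as in Lemma 6 and using the lower bound in (F1), we get
$$\Pr(E_s)\ge cs. \tag{7}$$

**Lemma 10** *Let $\delta>0$. There is $t\in(0,1]$, depending only on $\alpha$ and $\delta$, such that $\Pr(\text{sample 1 is movable}\mid E_s)\ge1-\delta$ in each of the following cases:*

(i) *$s=t\min\{n^{-1/\alpha},k^{-1/2}\}$;*

(ii) *$s=t\min\{\sigma\sqrt k,1\}$, $\alpha<2$, and $k$ is sufficiently large in terms of $\alpha$ and $\delta$.*

**Proof** (i) Choose $l\in T$, and consider the plane of zero-sum vectors supported on $\{a,b,l\}$. The projection of $g$ on this plane has orthonormal coordinates
$$\frac{g_a-g_b}{\sqrt2}\le\frac s{\sqrt2},\qquad\frac{g_a+g_b-2g_l}{\sqrt6}\ge\frac2{\sqrt6}.$$
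A rotation $R$ of the plane through an angle at most $2s$ therefore reverses the sign of the first coordinate of this projection and preserves the second. Thus $Rg$ is $g$ with entries $a$ and $b$ exchanged.

If $2t\le\kappa$, then $R$ is small. It changes only three rows of $X$ and is independent of the other columns. By (F2), it makes some entry of those columns negative with probability at most $Cns^\alpha\le Ct^\alpha$. This is at most $\delta$ for small $t$.

(ii) Condition on values of $a,b,g_a,g_b,T$ for which $E_s$ holds. The entries $g_l$, $l\in T$, are then independent with law $\nu$. Put $z_l=\bar g-g_l$ and $k'=|T|+1\ge c_1k$.

Let $X'$ consist of the rows $T\cup\{a\}$ of $x_2,\dots,x_n$, with further independent columns of the same law appended to make
$$n'=\big\lceil\max\{n,\ \Lambda k^{1+\alpha/2}\}\big\rceil$$
columns in all. The constant $\Lambda\ge1$ is chosen below. The matrix $X'$ is independent of $z$, and $\sigma'=(k'/n')^{1/\alpha}$ satisfies
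$$\sigma'\sqrt k\le\Lambda^{-1/\alpha},\qquad \sigma'\sqrt{k'-1}\ge c\min\{\sigma\sqrt k,\Lambda^{-1/\alpha}\}. \tag{8}$$

By Lemma 7, $\rho(X')\le C\sigma'/\delta$ with probability at least $1-\delta/3$. Using (8), fix $\Lambda$ so large that this bound is at most $\kappa/\sqrt k$. By Lemma 9, we can then fix $\eta>0$ such that, with probability at least $1-2\delta/3$,
$$\rho(X')\le\frac{C\sigma'}\delta\le\frac\kappa{\sqrt k}\qquad\text{and}\qquad w_a(X')>\eta\sigma'\sqrt{k'-1}.$$

Fix such an $X'$, and let $\varphi(z)=\max_{R\in G_0(X')}\sum_{l\in T}R_{al}z_l$, whose mean is $w_a(X')$. If $R$ attains the maximum, resampling $z_l$ lowers $\varphi$ by at most $|R_{al}|$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds the variance by the expected sum of the squares of these decreases. Hence $\operatorname{Var}\varphi\le\rho(X')^2$. By Chebyshev's inequality,
$$\varphi(z)>\tfrac12\eta\sigma'\sqrt{k'-1}$$
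except with probability $C/(\delta^2\eta^2(k'-1))$, which is at most $\delta/3$ for large $k$. By (8), this gives $\varphi(z)>s$ if $t$ is small enough.

Extend the maximizer $R$ by the identity outside $T\cup\{a\}$. The result is small, and $Rx_j\ge0$ for $j\ge2$. We must still check column 1. The restriction of $g$ to $T\cup\{a\}$ has entries at least one and norm at most $2\sqrt k+4\sqrt k+1\le7\sqrt k$. So the corresponding entries of $Rg$ are at least $1-7\kappa\ge0$, and $R\in G(X)$. Finally,
$$(Rg)_a=R_{aa}g_a+(1-R_{aa})\bar g-\varphi(z)<g_a-s\le g_b=(Rg)_b.$$
Thus sample 1 is movable. ■

### D.5 The Lower Bound

**Proof of Theorem 4(b)** Fix $\delta>0$. Take $s$ from a case of Lemma 10 that applies, and suppose $ns\to\infty$. Call a sample *good* if its column satisfies the conditions defining $E_s$, it is movable, and at least half the samples in its cluster under $X$ are firm.

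We first show that $N(K)$ is at least the number of good samples. A good sample and a firm sample in the same cluster are together in one LSD clustering and apart in another. So from each cluster we must set aside either all good samples or all firm samples. Good samples are not firm, so a cluster containing a good sample has at least as many firm samples as good ones. The claim follows.

Given $x_1$, each other sample joins its cluster independently with probability $1/k$. By symmetry, a sample that joins is firm with probability at least $3/4$. Since $n/k\to\infty$, at least half of this cluster is firm with probability tending to one. With Lemma 10, this gives
$$\Pr(\text{sample 1 is not good}\mid E_s)\le\delta+o(1).$$

The number of columns satisfying $E_s$ is binomial with mean $M=n\Pr(E_s)$, and $M\ge cns\to\infty$ by (7). It is therefore at least $3M/4$ with probability tending to one. By Markov's inequality, at most $M/4$ of these samples fail to be good, except with probability $4\delta+o(1)$. Hence
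$$\Pr\big(N(K)\ge cns\big)\ge1-4\delta-o(1). \tag{9}$$

It remains to choose the case of Lemma 10. By passing to subsequences, we may assume that $k$ is constant or tends to infinity.

- If $\alpha<2$ and $k\to\infty$, case (ii) gives $ns=t\min\{m,n\}\to\infty$.
- If $\alpha<2$ and $k$ is constant, then $m\to\infty$ forces $\alpha>1$. For large $n$, case (i) gives $ns=tn^{1-1/\alpha}$, which is a constant multiple of $m$.
- If $\alpha\ge2$, case (i) gives $ns=t\min\{n^{1-1/\alpha},n/\sqrt k\}\to\infty$.

Since $\delta$ is arbitrary, (9) shows in every case that $\Pr(N(K)=0)\to0$. For $\alpha<2$ it also gives the lower bound in $N(K)\asymp_{\rm p}\min\{m,n\}$. The upper bound follows from $N(K)\le n$, part (a), and Markov's inequality. ■

## Appendix E. Proof of Theorem 5

**Proof** As observed by Arora et al. (2013), optimality of $\hat P$ and the triangle inequality give $\|\hat P^T\hat P-K\|_F\le2\varepsilon$. Lemma 5.4 of Tu et al. (2016) states that for $A,\hat A\in\mathbb R^{q\times n}$ with $A$ of rank $q$,
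$$\min_{O\in O(q)}\|\hat A-OA\|_F^2\le\frac{\|\hat A^T\hat A-A^TA\|_F^2}{2(\sqrt2-1)\,\lambda_q(A^TA)}.$$

Apply this in $\mathbf 1_k^\perp$, with $q=k-1$, to $A=P-u\mathbf 1_n^T$ and $\hat A=\hat P-u\mathbf 1_n^T$. Centering subtracts $\mathbf 1_n\mathbf 1_n^T/k$ from both Gram matrices. Their difference is unchanged, and eigenvalue interlacing gives $\lambda_{k-1}(A^TA)\ge\lambda_k$. Extending $O$ so that it fixes $\mathbf 1_k$, we obtain $R\in H$ with
$$\sum_{j=1}^n\|\hat p_j-Rp_j\|^2\le\frac{5\varepsilon^2}{\lambda_k}.$$
Relabel the clusters using the permutation $\pi$ in (3). By (3), a sample of confidence above $\tau_k+y$ can change its label only if $\|\hat p_j-Rp_j\|>y$. At most $5\varepsilon^2/(\lambda_ky^2)$ columns have this property. ■
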